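\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tsm}{\mathcal{T}_{\mathrm{sm}}}
\newcommand{\Tms}{\mathcal{T}_{\mathrm{ms}}}
\newcommand{\Tcv}{\mathcal{T}_{\mathrm{cvx}}}
\newcommand{\kc}{\kappa_{\mathrm c}}
\newcommand{\nc}{\nu_{\mathrm c}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Optimal Timeouts for Parallel Stochastic Optimization With Random and Data-Dependent Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

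\begin{abstract}
We consider stochastic optimization with parallel workers whose gradient computations take a random time and can be aborted. The time of a computation may be correlated with its sample, so that dropping stragglers biases the gradient. For every choice of the workers' time distributions and every level of correlation, we determine the minimax wall-clock time for finding a stationary point of a smooth function, up to absolute constants in the time and in the accuracy. The answer is an explicit function of the distributions. It is attained by a timeout scheme, and the converse holds for all randomized, asynchronous algorithms. The same function determines the optimal time for mean-squared smooth and for convex problems, up to logarithmic factors. Under heavy-tailed times, correlation increases the optimal time polynomially. Finally, when times and samples are independent, not knowing the distributions costs a logarithmic factor in the worst case, and no more.
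\end{abstract}

\section{Introduction}
In parallel stochastic optimization, $n$ workers compute stochastic gradients of a common objective, and an algorithm is judged by its wall-clock time. When each worker needs a fixed time per gradient, the optimal time was found by Tyurin and Richt\'arik \cite{TR23}; see \cite{Freya} for finite sums. Tyurin \cite{Tyurin25} extended the result to speeds that are arbitrary functions of the clock. In these models, restarting a computation never makes it finish sooner.

The picture changes when every computation has its own random duration \cite{Dutta18}. A straggling job can then be aborted after a timeout and replaced by a fresh one. The best timeout for repeating a single task minimizes the expected time spent on an attempt divided by its probability of completing. This ratio appears in the work of Luby, Sinclair, and Zuckerman on Las Vegas algorithms \cite{LSZ93}, and in that of Yakimenka \emph{et al.} on skipping stragglers in sequential learning \cite[Lem.~2]{YWLRK24}. For parallel workers, the closest result to ours is MindFlayer SGD \cite{MindFlayer}, which uses one timeout per worker and comes with an upper bound on its time for smooth nonconvex problems. Begunov and Tyurin \cite{BT26} proved upper and lower bounds for random times that agree up to a factor of $\log(n+1)$ in certain regimes. To our knowledge, the optimal time for general distributions has remained open.

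Moreover, both \cite{MindFlayer} and \cite{BT26} take the duration of a job to be independent of its sample. This fails when long documents or long rollouts are the slow ones. It is known from parallel simulation that discarding unfinished runs then introduces bias \cite{GH91}, and iteration bounds for asynchronous methods with data-dependent delays have been studied in \cite{Dahan26}. These works do not determine how long an optimal algorithm has to wait.

In this work, we answer both questions with one formula. A parameter $\rho\in[0,1]$ bounds the correlation between the duration and the sample, with $\rho=0$ meaning independence and $\rho=1$ meaning no restriction. We make the following contributions.
\begin{itemize}
\item We define a \emph{latency profile} $\tau(b)$, which is the time needed to obtain the accuracy of $b$ unbiased samples (see Definition~\ref{def:profile} and Lemma~\ref{lem:est}). The optimal time for smooth nonconvex problems is $(L\Delta/\varepsilon)\,\tau(\sigma^2/\varepsilon)$, up to absolute constants in the time and in $\varepsilon$ (see Theorems~\ref{thm:upper} and~\ref{thm:lower}). No moment condition is placed on the times, and jobs may hang forever.
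\item We express the optimal time for mean-squared smooth and for convex problems through the same profile, up to a squared logarithm. Here our algorithms combine frequent short waits with rare long ones.
\item For $\rho=0$, we show that the worst-case price of not knowing the time distributions is a logarithmic factor, however many iterations are run (see Theorem~\ref{thm:unknown}). With fixed times, there is no such price \cite{TR23}.
\end{itemize}
For $\rho=0$, the upper bound for smooth nonconvex problems is essentially that of \cite{MindFlayer} with the best timeouts. What is new in that case is the matching converse.

\section{Preliminaries}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the operator norms it induces, $\I{\cdot}$ for an indicator, and $(z)_+=\max(z,0)$. The variance of a random vector $Y$ is $\E\norm{Y-\E Y}^2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

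\subsection{Definitions and Assumptions}
The objective is $f(x)=\E f(x;\xi)$, where $x\in\R^d$ and $\xi\sim\mathcal D$.

\begin{assumption}\label{ass:basic}
The gradient $\nabla f$ is $L$-Lipschitz, and $\nabla f(x;\xi)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{definition}[Problem classes]
Under Assumption~\ref{ass:basic}, we consider three problems.
\begin{itemize}
\item \emph{Smooth:} $f(0)-\inf f\le\Delta$, and the output $\hat x$ must satisfy $\E\norm{\nabla f(\hat x)}^2\le\varepsilon$.
\item \emph{Mean-squared smooth:} as above, and in addition $\E\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\le L^2\norm{x-y}^2$ for all $x,y$.
\item \emph{Convex:} $f$ is convex, queries and output lie in the ball $\mathcal W=\{x:\norm x\le D\}$, and we require $\E f(\hat x)-\min_{\mathcal W}f\le\varepsilon$.
\end{itemize}
\end{definition}
Throughout, we abbreviate
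\[
\kappa=\frac{L\Delta}{\varepsilon},\quad \nu=\frac{\sigma^2}{\varepsilon},\quad
\kc=\sqrt{\frac{LD^2}{\varepsilon}},\quad \nc=\frac{\sigma^2D^2}{\varepsilon^2}.
\]

\subsection{System Model}
Worker $i\in\{1,\dots,n\}$ has a time distribution on $[\chi,\infty]$ with distribution function $F_i$. Here $\chi>0$ is a minimal latency, e.g., that of communication.

At any time, an algorithm may launch a \emph{job} on an idle worker by specifying one or two query points. The job draws a fresh pair $(\xi,T)$ with marginals $\mathcal D$ and $F_i$, and after time $T$ it returns $\nabla f(\cdot;\xi)$ at these points. Our algorithms use two points only for the mean-squared smooth problem. A running job reveals nothing except that it has not finished, and it can be aborted at any time.

Decisions may depend arbitrarily on the past and on internal randomness. They take no time, are finite in number on bounded intervals, and follow any completions that occur at the same instant.

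The joint law of $(\xi,T)$ is unknown and may depend on the worker and on the query points. It is subject only to the following condition.

\begin{assumption}[Maximal correlation]\label{ass:corr}
For all square-integrable real functions $\phi$ and $\psi$,
\[
\Cov(\phi(\xi),\psi(T))^2\le\rho^2\Var(\phi(\xi))\Var(\psi(T)).
\]
\end{assumption}

\subsection{Time Complexity}
Except in Section~\ref{sec:unknown}, algorithms know $F_1,\dots,F_n$, $\rho$, and the parameters of the class. An algorithm is correct if it meets the accuracy requirement in every dimension, for every instance, and for all joint laws satisfying Assumption~\ref{ass:corr}. For the three classes, $\Tsm$, $\Tms$, and $\Tcv$ denote the infimum, over correct algorithms, of the worst-case expected time at which the output is produced.

\section{Timeout Scheme}
Let $e_i(s)=\E\min(T,s)$ for $T\sim F_i$. A worker that uses timeout $s$ completes jobs at the long-run rate $F_i(s)/e_i(s)$, the reciprocal of the ratio in \cite{LSZ93,YWLRK24}. We maximize this rate under two constraints. The timeout must fit within the duration $t$ of an iteration, and it must not drop too many samples.

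\begin{definition}[Latency profile]\label{def:profile}
For $b>0$, let $\theta_b=\rho^2b/(1+\rho^2b)$. A timeout $s$ is \emph{$b$-safe} for worker $i$ if $F_i(s)\ge\theta_b$. Define
\begin{align*}
r_i(t,b)&=\sup\Bigl\{\frac{F_i(s)}{e_i(s)}:0<s\le t,\ s\text{ is $b$-safe}\Bigr\},\\
\tau(b)&=\inf\Bigl\{t>0: t\sum_{i=1}^n r_i(t,b)\ge1+b\Bigr\},
\end{align*}
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$.
\end{definition}

The function $r_i$ is nondecreasing in $t$, the profile $\tau$ is nondecreasing in $b$, and $\tau\ge\chi$. If $\rho=0$, every timeout is safe, and hence
\begin{equation}\label{eq:doubling}
\tau(ab)\le a\,\tau(b)\qquad\text{for all }a\ge1.
\end{equation}

Algorithm~\ref{alg:est} estimates the mean of a vector $Y=Y(\xi)$ returned by a job, which is either a gradient or a difference of two gradients. The timeouts in its first step exist, since $\sum_i r_i(2\tau(b),b)\ge(1+b)/(2\tau(b))$ and it suffices to attain half of each supremum. The number $\mu$ depends only on the known distributions $F_i$.

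\begin{algorithm}[t]
\caption{Timeout Scheme}\label{alg:est}
\KwIn{Query points and $b>0$ with $\tau(b)<\infty$}
Let $t=4\tau(b)$. Select workers and $b$-safe timeouts $s_i\le t$ with $F_i(s_i)>0$ and $t\sum_iF_i(s_i)/e_i(s_i)\ge1+b$.\\
In a \emph{round}, each selected worker runs jobs back to back with timeout $s_i$, and launches none once time $t$ has elapsed. Let $N$ be the number of completed jobs and $\mu=\E N$.\\
Repeat rounds until one has $N\ge\mu/2$. Average the $N$ vectors of that round.\\
Obtain five such averages independently. Return one that is the center of the smallest ball containing at least three of the five, among balls centered at these averages.
\end{algorithm}

\begin{lemma}\label{lem:est}
There is an absolute constant $C_0\ge1$ such that, if $Y$ has variance at most $v$, Algorithm~\ref{alg:est} estimates $\E Y$ with mean squared error at most $C_0v/b$ in expected time at most $C\tau(b)$. If $\rho=0$, the average in Step~3 satisfies the same bounds and is unbiased.
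\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:est}.\end{IEEEproof}

Step~4 is the median trick of \cite{NY83,HS16}. We use it because the samples that finish in time can have a much larger variance than $v$.

\section{Convergence Analysis}
We now insert Algorithm~\ref{alg:est} into first-order methods. For smooth problems, gradient descent suffices. For mean-squared smooth problems, we use nested variance reduction \cite{ZXG20}, with epoch lengths chosen from the profile and an analysis that tolerates bias. For convex problems, we combine acceleration \cite{Lan12} with randomized multilevel debiasing \cite{RG15,Asi21}.

\begin{theorem}\label{thm:upper}
Let $\kappa,\kc\ge1$. For all $F_1,\dots,F_n$ and all $\rho\in[0,1]$,
\begin{align}
\Tsm&\le C\kappa\,\tau(C\nu),\label{eq:u1}\\
\Tms&\le C\tau(C\nu)+C\kappa\Biggl(\sum_{1\le4^j\le C\nu}\!\sqrt{\frac{\tau(4^j)}{2^j}}\Biggr)^{2},\label{eq:u2}\\
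\Tcv&\le C\Biggl(\sum_{1\le2^j\le8\kc}\sqrt{2^j\,\tau(C\nc/2^j)}\Biggr)^{2},\label{eq:u3}
\end{align}
where $j$ runs over integers and \eqref{eq:u2} is stated for $\nu\ge1$. For $\nu<1$, we use $\Tms\le\Tsm$ instead. If $\rho=0$, then also $\Tcv\le C\kc\,\tau(\nc/\kc)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\section{Converse Analysis}
\subsection{Known Time Distributions}
Algorithm~\ref{alg:est} is synchronous and its timeouts are fixed in advance. The next theorem limits what can be gained from stale gradients, adaptive timeouts, reweighting, or any other device.

\begin{theorem}\label{thm:lower}
Let $\kappa,\kc\ge C$. For all $F_1,\dots,F_n$ and all $\rho\in[0,1]$,
\begin{align}
\Tsm&\ge c\kappa\,\tau(c\nu),\label{eq:l1}\\
\Tms&\ge c\tau(c\nu)+c\kappa\sup_{0<b\le c\nu}\frac{\tau(b)}{\sqrt{1+b}},\label{eq:l2}\\
\Tcv&\ge c\max_{K\in\mathbb N,\ 1\le K\le c\kc}K\,\tau(c\nc/K).\label{eq:l3}
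\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

The proof uses randomly rotated chain functions \cite{Carmon20} in which only a rare sample reveals the next link \cite{Arjevani23}, as was done for fixed times in \cite{TR23}. Two further ingredients handle random times. The first is a coupling that removes the rare samples from the fastest $\theta_b$ fraction of the jobs, at a correlation of at most $\rho$. The second is an argument that charges each job's chance of success to the time it occupies, whatever the rule for aborting it.

\begin{remark}
The bound \eqref{eq:u1} at accuracy $\varepsilon$ is at most a constant times the bound \eqref{eq:l1} at accuracy $c\varepsilon$. The same holds for the other two pairs with the additional factors $\log^2(2+\nu)$ and $\log^2(2+\kc)$, respectively. These factors disappear when the terms of the sums are geometrically dominated by the largest one. The rescaling of $\varepsilon$ matters only if $\tau(2b)/\tau(b)$ is large. In particular, for $\rho=0$, \eqref{eq:doubling} gives
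\[
\Tsm=\Theta\bigl(\kappa\,\tau(\nu)\bigr),\qquad \Tcv=\Theta\bigl(\kc\,\tau(\nc/\kc)\bigr).
\]
\end{remark}

\subsection{Unknown Time Distributions}\label{sec:unknown}
For a single task, a universal restart strategy loses a logarithmic factor \cite{LSZ93}. One might hope to avoid the loss in optimization by learning the timeouts over many iterations. With sufficiently many workers, this is impossible.

\begin{theorem}\label{thm:unknown}
Consider the smooth problem with $\rho=0$ and $\kappa\ge C$.
\begin{enumerate}
\item There is a correct algorithm that knows $\chi$ but not $F_1,\dots,F_n$ and has expected time at most $C\kappa\,\tau(\nu)\log(2\tau(\nu)/\chi)$.
\item For every integer $J\ge1$, there are $n$ and a finite family of tuples $(F_1,\dots,F_n)$, each with $\chi=1$ and $\tau(\nu)=\Theta(2^J)$, such that the following holds. Any algorithm that is correct for the whole family, and is not told which tuple applies, has worst-case expected time at least $c\kappa J\tau(\nu)$ for one of them.
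\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:unknown}.\end{IEEEproof}

\section{Examples and Comparisons}
\subsection{Fixed Times}
If worker $i$ always takes time $t_i$, then $\tau(b)$ is the least $t$ with $\sum_{i:t_i\le t}t/t_i\ge1+b$, for any $\rho$. Thus, \eqref{eq:u1} and \eqref{eq:l1} reduce to the rate of \cite{TR23}.

\subsection{Identical Workers With Heavy Tails}
If all workers have the same distribution $F$, then
\[
\tau(b)=\inf_{s\text{ $b$-safe}}\ \max\Bigl\{s,\ \frac{(1+b)\,e(s)}{nF(s)}\Bigr\}.
\]
Take the Pareto distribution $F(s)=1-s^{-\alpha}$, $s\ge1$. A timeout $s\ge1$ is $b$-safe exactly when $s^\alpha\ge1+\rho^2b$. For $\alpha>1$ we have $1\le e(s)\le\alpha/(\alpha-1)$, so that, with constants depending on $\alpha$,
\[
\tau(b)=\Theta\bigl((1+\rho^2b)^{1/\alpha}+b/n\bigr).
\]

Table~\ref{tab} lists the resulting times. For smooth problems, the speed-up is linear up to $n\approx\nu$ workers if $\rho=0$, but only up to $n\approx\nu^{1-1/\alpha}$ if $\rho=1$. With enough workers, any fixed $\rho>0$ changes the optimal time from order $\varepsilon^{-1}$ to order $\varepsilon^{-1-1/\alpha}$. Under mean-squared smoothness there is a threshold at $\alpha=2$: above it, the order $\varepsilon^{-1}$ survives arbitrary dependence, and below it, it does not.

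For $\alpha<1$, the contrast is stronger. We still have $\tau(b)=\Theta(1+b/n)$ if $\rho=0$. If $\rho=1$, then $e(s)=\Theta(s^{1-\alpha})$ gives $\tau(b)=\Theta((1+b)^{1/\alpha})$ for every $n$. Additional workers then improve $\Tsm$ by a constant factor only.

\begin{table*}[t]
\centering
\caption{Optimal time for $n$ Pareto workers with $\alpha>1$, $\alpha\ne2$, $\nu\ge1$, and $\nc\ge\kc$. The entries are tight up to constants depending on $\alpha$, except for the last one, which is tight up to a further factor of $\log^2\kc$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Independent times ($\rho=0$) & Arbitrary dependence ($\rho=1$)\\
\midrule
Smooth & $\kappa(1+\nu/n)$ & $\kappa(\nu^{1/\alpha}+\nu/n)$\\
Mean-squared smooth & $\nu/n+\kappa(1+\sqrt\nu/n)$ & $\nu^{1/\alpha}+\nu/n+\kappa(1+\nu^{1/\alpha-1/2}+\sqrt\nu/n)$\\
Convex & $\kc+\nc/n$ & $\kc^{1-1/\alpha}\nc^{1/\alpha}+\nc/n$\\
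\bottomrule
\end{tabular}
\end{table*}

\section{Conclusion and Future Work}
A single latency profile governs the optimal time of parallel stochastic optimization with random, possibly data-dependent, computation times. It prescribes the timeout with the highest throughput among those that fit within an iteration and drop at most a $1/(1+\rho^2b)$ fraction of the jobs.

We have not determined whether the logarithmic gaps for the mean-squared smooth problem, and for the convex problem with $\rho>0$, can always be removed. As usual for dimension-free rates, the converse uses instances of high dimension. Workers with different data distributions, and unknown time distributions with $\rho>0$, are left for future work.

\appendices
\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
\subsection{Duration}
A round lasts at most $2t$. Let worker $i$ launch $M_i$ jobs and complete $N_i$ of them in a round. Its attempts are independent and identically distributed, and $M_i$ is a bounded stopping time. Wald's identity gives $e_i(s_i)\E M_i\ge t$ and $\mu_i:=\E N_i=F_i(s_i)\E M_i$. Hence, $\mu=\sum_i\mu_i\ge1+b$.

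After a completion, the rest of the worker's round is a fresh round with a shorter horizon, so it contains at most $\mu_i$ completions in expectation. Counting pairs of completions gives $\E N_i^2\le\mu_i+2\mu_i^2$. The workers are independent, so $\E N^2\le\mu+2\mu^2\le3\mu^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pr[N\ge\mu/2]\ge1/12.
\end{equation}
The expected time is therefore at most $5\cdot12\cdot2t$.

If $\rho=0$, the samples are independent of all durations. The average in Step~3 is then unbiased and has variance at most $2v/\mu\le2v/b$.

\subsection{Accuracy}
Fix a worker, and write $s=s_i$, $F=F_i(s)$, $Z=Y-\E Y$, and $a=\sqrt{v/b}$. Let $\lambda(\xi)=\Pr[T\le s\mid\xi]/F$. Then $\E\lambda=1$ and $\Cov(\lambda,\I{T\le s})=F\Var\lambda$. Assumption~\ref{ass:corr} and safety give
\[
\Var\lambda\le\rho^2(1-F)/F\le1/b,
\]
and thus $\E[|\lambda-1|\,\norm Z]\le a$. Split the contribution of an attempt into
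\[
A=Z\,\I{T\le s,\ \lambda\le2},\qquad A'=Z\,\I{T\le s,\ \lambda>2}.
\]
Since $\lambda\le2(\lambda-1)$ when $\lambda>2$, we have $\E\norm{A'}\le2Fa$. Also, $\norm{\E[A+A']}=F\norm{\E[(\lambda-1)Z]}\le Fa$, so that $\norm{\E A}\le3Fa$. Finally, $\E\norm A^2\le2Fv$.

The sum of $A-\E A$ over the attempts of a worker is a stopped martingale, and these sums are independent across workers. Their total thus has second moment at most $\sum_i2F_i(s_i)v\,\E M_i=2\mu v$. We apply Wald's identity to the remaining terms and use $\mu\ge b$. The sum $W$ of $Z$ over all completed jobs of a round then satisfies
\[
\E\norm W\le\sqrt{2\mu v}+5\mu a\le7\mu a.
\]
By \eqref{eq:pz}, the error of the average in Step~3 has expected norm at most $12\cdot(2/\mu)\cdot7\mu a=168a$.

Suppose that three of the five averages lie within distance $z$ of $\E Y$. The ball selected in Step~4 then has radius at most $2z$ and contains one of these three, so the final error is at most $3z$. By Markov's inequality and independence, the final error exceeds $3z$ with probability at most $\binom53(168a/z)^3$. Integrating this tail bounds the mean squared error by $C_0a^2$. \hfill\IEEEQED

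\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We may assume that the right-hand side of the bound in question is finite. Every call of Algorithm~\ref{alg:est} uses fresh jobs, so Lemma~\ref{lem:est} applies conditionally on the past.

\subsection{Smooth Problems}
Let $x_0=0$ and $x_{k+1}=x_k-\eta g_k$ for $0\le k<K$, where $\eta\le1/L$. The output is $x_k$ for a uniformly random $k<K$. Write $G_k=\nabla f(x_k)$ and $E_k=g_k-G_k$. For a random sequence $X$, let $\norm X_*^2=K^{-1}\sum_{k<K}\E\norm{X_k}^2$. Smoothness gives $f(x_{k+1})\le f(x_k)-\frac\eta2\norm{G_k}^2+\frac\eta2\norm{E_k}^2$, and hence
\begin{equation}\label{eq:descent}
\norm G_*^2\le\frac{2\Delta}{\eta K}+\norm E_*^2 .
\end{equation}
Take $\eta=1/L$ and $K=\lceil4\kappa\rceil$, and compute $g_k$ by Algorithm~\ref{alg:est} with $b=2C_0\nu$. Then $\norm G_*^2\le\varepsilon$, which proves \eqref{eq:u1}.

\subsection{Mean-Squared Smooth Problems}
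Let $J$ be the least integer with $4^J\ge10C_0\nu$. For $0\le j\le J$, let $\tau_j=\tau(4^j)$, and let $m_j$ be the largest power of two not exceeding $\sqrt{2^j\tau_j/\tau_0}$. Then $m_0=1$ and $m_j$ divides $m_{j+1}$.

At iteration $k$, put $k_j=m_j\lfloor k/m_j\rfloor$. We take $g_k$ to be the sum of an estimate of $\nabla f(x_{k_J})$, computed with $b=4^J$, and of estimates of
\[
\nabla f(x_{k_j})-\nabla f(x_{k_{j+1}}),\qquad 0\le j<J,
\]
computed with $b=4^j$. The estimate at level $j$ is renewed only when $k_j$ changes. For $j<J$, it is set to zero at no cost if $k_j=k_{j+1}$. All second moments are finite by induction on $k$.

The mean squared error at level $J$ is at most $\delta^2:=\varepsilon/10$. At level $j<J$, it is at most $C_0L^24^{-j}\E\norm{x_{k_j}-x_{k_{j+1}}}^2$. Setting $g_l=0$ for $l<0$, we have
\[
\norm{x_{k_j}-x_{k_{j+1}}}\le\eta\sum_{l=1}^{m_{j+1}}\norm{g_{k-l}}.
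\]
With $M=\sum_{j=0}^Jm_j2^{-j}\ge1$, Minkowski's inequality now gives
\[
\norm E_*\le\delta+2\sqrt{C_0}\,L\eta M\norm g_* .
\]
Choose $\eta=1/(8\sqrt{C_0}LM)$. Since $\norm g_*\le\norm G_*+\norm E_*$, we get $\norm E_*\le(4\delta+\norm G_*)/3$. Substituting into \eqref{eq:descent} yields $\norm G_*^2\le3\Delta/(\eta K)+5\delta^2$. This is at most $\varepsilon$ for $K=\lceil6\Delta/(\eta\varepsilon)\rceil\le C\kappa M$.

The expected time is at most $C\tau_J+CK\sum_j\tau_j/m_j$. Let $\Sigma=\sum_{j=0}^J\sqrt{\tau_j/2^j}$. The choice of $m_j$ gives $M\le\Sigma/\sqrt{\tau_0}$ and $\sum_j\tau_j/m_j\le2\Sigma\sqrt{\tau_0}$, and \eqref{eq:u2} follows.

\subsection{Convex Problems}
We first record the bound of \cite{Lan12} with a bias term. Let $x^*$ be a minimizer, $x_0=z_0=0$, $A_k=k(k+1)/2$, and $\eta\le1/(4L)$. With $\Pi_{\mathcal W}$ the Euclidean projection, define
\begin{align*}
y_k&=(A_{k-1}x_{k-1}+kz_{k-1})/A_k,\\
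z_k&=\Pi_{\mathcal W}(z_{k-1}-\eta kg_k),\\
x_k&=(A_{k-1}x_{k-1}+kz_k)/A_k.
\end{align*}
Write $E_k=g_k-\nabla f(y_k)$ and $R_k=A_k(f(x_k)-f(x^*))$. Smoothness and convexity give
\[
R_k-R_{k-1}\le k\langle\nabla f(y_k),z_k-x^*\rangle+L\norm{z_k-z_{k-1}}^2,
\]
and the projection satisfies
\begin{multline*}
2\eta k\langle g_k,z_k-x^*\rangle\le\norm{z_{k-1}-x^*}^2\\-\norm{z_k-x^*}^2-\norm{z_k-z_{k-1}}^2.
\end{multline*}
Moreover, $k\langle E_k,z_{k-1}-z_k\rangle\le\eta k^2\norm{E_k}^2+\norm{z_k-z_{k-1}}^2/(4\eta)$. Summing over $k$,
\[
R_K\le\frac{D^2}{2\eta}+\sum_{k=1}^K\bigl(\eta k^2\norm{E_k}^2+k\langle E_k,x^*-z_{k-1}\rangle\bigr).
\]
Suppose that, given the past, $E_k$ has mean of norm at most $\delta$ and second moment at most $V$. The choice $\eta=\min\{1/(4L),D/\sqrt{K^3V}\}$ gives
\begin{equation}\label{eq:acsa}
\E f(x_K)-f(x^*)\le\frac{4LD^2}{K^2}+3D\sqrt{\frac VK}+2D\delta .
\end{equation}

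Now let $\delta=\varepsilon/(20D)$, $J=\lceil\log_2(4\kc)\rceil$, and $b_j=400C_0\nc/2^j$ for $0\le j\le J$. A gradient estimate $\hat g_j$ computed with $b=b_j$ has mean squared error at most $2^j\delta^2$. Put
\begin{gather*}
\Phi_j=2^j\tau(b_j),\qquad \omega_j=\frac{\sqrt{\Phi_j}}{\sum_l\sqrt{\Phi_l}},\\
K=\Bigl\lceil\frac{2^J}{\omega_J}\Bigr\rceil,\qquad p_j=\frac{2^j}{\omega_jK}.
\end{gather*}
In each iteration, draw independent Poisson variables $N_j$ with means $p_j$. Using independent estimates at $y_k$, set
\[
g_k=\hat g_J+\sum_{j<J}\frac1{p_j}\sum_{l=1}^{N_j}\bigl(\hat g_j^{(l)}-\hat g_{j+1}^{(l)}\bigr).
\]
The mean telescopes to $\E\hat g_0$, so the bias is at most $\delta$. The $j$-th compound Poisson term has variance $\E\norm{\hat g_j-\hat g_{j+1}}^2/p_j\le6\cdot2^j\delta^2/p_j=6K\omega_j\delta^2$, and $\hat g_J$ has variance at most $K\omega_J\delta^2$. Hence, we may take $V=7K\delta^2$, and \eqref{eq:acsa} is at most $\varepsilon/4+10D\delta\le\varepsilon$.

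Since $\tau(b_{j+1})\le\tau(b_j)$, the expected time is at most $C\sum_j\Phi_j/\omega_j=C(\sum_j\sqrt{\Phi_j})^2$, which is \eqref{eq:u3}.

If $\rho=0$, use the unbiased version of $\hat g_J$ alone, with $K=2^J$ and $V=K\delta^2$, and apply \eqref{eq:doubling}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Preliminaries}
Fix $b>0$, and let $q=1/(1+b)$ and $\theta=\theta_b$. The sample $\xi$ is a Bernoulli variable with mean $q$, so that $\xi/q$ has mean $1$ and variance $b$.

We couple $\xi$ with the duration as follows. Draw $V$ uniformly from $(0,1)$, let $T=\inf\{s:F_i(s)\ge V\}$, and let
\[
\Pr[\xi=1\mid V]=\frac{q}{1-\theta}\,\I{V>\theta}.
\]
This is a probability because $1-\theta=1/(1+\rho^2b)\ge q$. As $\xi$ is binary, its squared maximal correlation with $V$ equals
\[
\frac{\Var(\E[\xi\mid V])}{\Var\xi}=\frac{q}{1-q}\cdot\frac{\theta}{1-\theta}=\rho^2 .
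\]
Since $T$ is a function of $V$, Assumption~\ref{ass:corr} holds. For $0\le s\le t$, we have
\begin{equation}\label{eq:charge}
\Pr[\xi=1,T\le s]=q\,\frac{(F_i(s)-\theta)_+}{1-\theta}\le q\,r_i(t,b)\,e_i(s).
\end{equation}
Indeed, the middle expression vanishes unless $s$ is $b$-safe, and it is at most $qF_i(s)$.

Our instances have the form
\[
f_U(x;\xi)=P_U(x)+(\xi/q)\,Q_U(x),
\]
where $U=(u_1,\dots,u_K)$ is a matrix with orthonormal columns in $\R^d$. Each family comes with a threshold $\gamma>0$ and a map $\pi:\R^d\to\R^d$. Neither depends on $U$, and both $\gamma$ and a bound on $\norm{\pi(\cdot)}$ are independent of $d$.

\begin{definition}[Chain]
A point $x$ is \emph{$k$-blind} if $|\langle u_j,\pi(x)\rangle|\le\gamma$ for all $j>k$. The family is a \emph{chain of length $K$} if, for each $0\le k<K$, there are a function of $(x,u_1,\dots,u_k)$ and a function of $(x,u_1,\dots,u_{k+1})$ that agree with $\nabla P_U(x)$ and $\nabla Q_U(x)$, respectively, at all $k$-blind points. We call them the level-$k$ functions.
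\end{definition}

\begin{lemma}\label{lem:chain}
Consider a chain of length $K$ and a finite horizon $H\le K\tau(b)/16$. If $d$ is large enough and $U$ is uniformly random, then any algorithm has probability at most $1/2$ of outputting, by time $H$, a point that is not $(K-1)$-blind.
\end{lemma}

\begin{IEEEproof}
Draw in advance the pair $(\xi,T)$ for each job of each worker. We define an \emph{ideal run} of the algorithm. Let $S_0=0$, and let $S_{k+1}$ be the first completion time of a job that has $\xi=1$ and was launched at or after $S_k$. Jobs launched in $[S_k,S_{k+1})$ are answered with the level-$k$ functions. The ideal run ends at $S_K$ at the latest.

\emph{The ideal run is slow.} Fix $k<K$ and $t<\tau(b)$. Consider one job of worker $i$, and condition on all randomness except its own pair $(\xi,T)$. Imagine the run in which this job never completes. If the job is launched in the window $[S_k,S_k+t]$, let $s\le t$ be the time for which it runs within the window. Otherwise, let $s=0$. The value $s$ is fixed by the conditioning.

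The imagined run agrees with the ideal run until the job completes. Hence, a job launched in the window completes there exactly when $T\le s$, and it occupies the worker there for time $\min(T,s)$. By \eqref{eq:charge}, its probability of completing there with $\xi=1$ is at most $q\,r_i(t,b)$ times its expected occupation time. The occupation times of one worker sum to at most $t$. Therefore,
\[
\Pr[S_k<\infty,\ S_{k+1}\le S_k+t]\le qt\sum_ir_i(t,b)\le\frac t{\tau(b)}.
\]
The last step holds because $\sum_ir_i(t,b)\le\sum_ir_i(t',b)<(1+b)/t'$ for all $t\le t'<\tau(b)$.

If $\tau(b)=\infty$, this shows that $S_1=\infty$ almost surely. Otherwise, the expected number of gaps $S_{k+1}-S_k$ of length at most $\tau(b)/8$ is at most $K/8$. The event $S_K\le H$ requires at least $K/2$ such gaps. In both cases, $\Pr[S_K\le H]\le1/4$.

\emph{The ideal run is faithful.} A job launched in $[S_k,S_{k+1})$ that completes before $S_{k+1}$ has $\xi=0$. Consequently, the time $S_{k+1}$ and the ideal run strictly before it depend on $U$ only through $u_1,\dots,u_k$.

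Consider the jobs that are launched in $[S_k,\min(S_{k+1},H))$ and are not aborted in that interval. There are at most $n(H/\chi+1)$ of them. Let $\mathcal X_k$ be the set of their query points. For $k=K-1$, add the output if it is produced before $S_K$. The set $\mathcal X_k$ depends on $U$ only through $u_1,\dots,u_k$.

Given these vectors and the randomness other than $U$, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Thus, $\E\langle u_j,\pi(x)\rangle^2\le\sup\norm\pi^2/(d-K)$ for $x\in\mathcal X_k$. By Chebyshev's inequality and a union bound, for large $d$, with probability at least $3/4$ every point of every $\mathcal X_k$ is $k$-blind.

Suppose that this event occurs and that $S_K>H$. Then every answer received by time $H$ in the ideal run is the true one, so the true and the ideal run coincide up to time $H$. Any output produced by then is $(K-1)$-blind.
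\end{IEEEproof}

\begin{lemma}\label{lem:reduce}
Suppose that a chain of length $K\ge1$ lies in a problem class, and that every $(K-1)$-blind point has error at least $8\varepsilon$. Then the time complexity of the class is at least $K\tau(b)/64$.
\end{lemma}
\begin{IEEEproof}
Let $H$ be as in Lemma~\ref{lem:chain}. An algorithm with expected time at most $H/4$ stops by time $H$ with probability at least $3/4$. For random $U$, it thus outputs a $(K-1)$-blind point with probability at least $1/4$. Its expected error is at least $2\varepsilon$, so it is not correct.
\end{IEEEproof}

\subsection{Nonconvex Problems}
We use a variant of the constructions in \cite{Carmon20,Arjevani23} in which a sample with $\xi=0$ carries no information on the next direction. Fix $C^\infty$ functions $\phi,h,w$ on $\R$ as follows.
\begin{itemize}
\item $\phi\ge0$ is supported in $[-2,2]$, with $\phi'\ge0$ on $(-\infty,1]$ and $\phi'\ge1$ on $[-1,1]$.
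\item $h$ is nondecreasing, zero on $(-\infty,1/2]$, and constant on $[5,\infty)$, with $h'\ge1+\max|\phi'|$ on $[1,4]$.
\item $w$ is nonincreasing, equal to $1$ on $(-\infty,3]$, and equal to $0$ on $[4,\infty)$.
\end{itemize}
Then $h'+\phi'\ge0$ everywhere and $h'+\phi'\ge1$ on $[-1,4]$. For $y\in\R^K$, let
\begin{align*}
P(y)&=-\sum_{i=1}^Kh(y_i),\\
Q(y)&=-\sum_{i=1}^K\phi(y_i)\,w\Bigl(3+2\sum_{j<i}w(y_j)\Bigr).
\end{align*}
Clearly, $|P|\le CK$, $\norm{\nabla P}\le C\sqrt K$, and $\norm{\nabla^2P}\le C$.

Near any point $y$, at most one term of $Q$ is nonzero, namely that of the first index $i$ with $y_i<3$. The derivatives of its second factor vanish unless $\sum_{j<i}w(y_j)\le1/2$. Since $w\ge0$, Taylor's formula gives $(w')^2\le2w\max|w''|$, so that $\sum_{j<i}w'(y_j)^2\le C$ in that case. It follows that $|Q|$, $\norm{\nabla Q}$, and $\norm{\nabla^2Q}$ are at most $C$, uniformly in $K$.

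Let $R=C_1\sqrt K$ for a large absolute constant $C_1$, and let $\pi(x)=x\,w(3\norm x^2/R^2)$. This map is the identity for $\norm x\le R$ and has norm at most $2R$. Its first and second derivatives have norms at most $C$ and $C/R$, respectively, with $C$ independent of $C_1$. Define
\[
P_U(x)=P(U^\top\pi(x))+\frac{\norm x^2}{10},\quad Q_U(x)=Q(U^\top\pi(x)),
\]
and $f_U=P_U+Q_U$. Both $P_U$ and $Q_U$ have Hessians of norm at most $C$. Also, $\norm{\nabla Q_U}\le C$ and $f_U(0)-\inf f_U\le CK$.

This family is a chain with $\gamma=1/4$. Indeed, near a $k$-blind point, the terms of $P$ with $i>k$ vanish. So do the terms of $Q$ with $i>k+1$, because $w(y_{k+1})=1$.

We claim that $\norm{\nabla f_U(x)}\ge1/5$ at every $(K-1)$-blind point $x$. If $\norm x>R$, then $\norm{\nabla f_U(x)}\ge R/5-C\sqrt K\ge1/5$ by the choice of $C_1$. Otherwise, let $y=U^\top x$, and let $j$ be the first index with $y_j<4$, which exists since $|y_K|\le1/4$. The second factor in the $j$-th term of $Q$ equals $1$. The later terms of $Q$, with their minus sign, are nonincreasing in $y_j$. Hence,
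\[
\langle u_j,\nabla f_U(x)\rangle\le-h'(y_j)-\phi'(y_j)+y_j/5\le-1/5,
\]
as one checks separately for $y_j<-1$ and for $-1\le y_j<4$.

Now use the rescaled samples $(a^2/\ell)f_U(\ell x/a;\xi)$, where $a^2=200\varepsilon$ and $\ell>0$. They again form a chain, and its $(K-1)$-blind points have squared gradient norm at least $8\varepsilon$. The smoothness constant is at most $C\ell$, and the mean-squared smoothness constant is at most $C\ell\sqrt{1+b}$. The variance is at most $C\varepsilon b$, and the initial gap is at most $C\varepsilon K/\ell$.

For the smooth problem, take $b=c\nu$, $\ell=cL$, and $K=\lfloor c\kappa\rfloor$. Lemma~\ref{lem:reduce} gives \eqref{eq:l1}.

For the mean-squared smooth problem, take any $b\le c\nu$, together with $\ell=cL/\sqrt{1+b}$ and $K=\lfloor c\kappa/\sqrt{1+b}\rfloor$. If $K\ge1$, we obtain $\Tms\ge c\kappa\tau(b)/\sqrt{1+b}$. If $K=0$, then $\kappa\tau(b)/\sqrt{1+b}\le C\tau(c\nu)$. To prove \eqref{eq:l2}, it thus remains to show that $\Tms\ge c\tau(c\nu)$.

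For this, let $a^2=32\varepsilon$ and $b=\nu/32$, and consider
\[
f_U(x;\xi)=\frac L2\norm x^2-\frac\xi q\,a\langle u_1,x\rangle .
\]
The variance is $\sigma^2$ and the initial gap is $16\varepsilon/L\le\Delta$. This is a chain of length one, with $\pi$ the projection onto the ball of radius $2a/L$ and $\gamma=a/(2L)$. Every $0$-blind point has $\norm{Lx-au_1}\ge a/2$, so Lemma~\ref{lem:reduce} applies.

\subsection{Convex Problems}
We use a smoothed Nemirovski function, as in \cite{GN15,Woodworth18}. Let $1\le K\le\kc/23$ and $\delta=D/(4K^{3/2})$, and put
\begin{align*}
N_U(x)&=\max_{1\le i\le K}\bigl(\langle u_i,x\rangle-i\delta\bigr),\\
M_U(x)&=\min_{z\in\R^d}\Bigl(N_U(z)+\frac4\delta\norm{z-x}^2\Bigr).
\end{align*}
The Moreau envelope $M_U$ is convex, $1$-Lipschitz, and $(8/\delta)$-smooth. It satisfies $N_U-\delta/16\le M_U\le N_U$. The minimizer $z$ lies within distance $\delta/8$ of $x$, and $\nabla M_U(x)=8(x-z)/\delta$.

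Take $P_U=0$ and $Q_U=aM_U$, where $a=16\varepsilon\sqrt K/D$. Let $b=\nc/(256K)$, $\pi=\Pi_{\mathcal W}$, and $\gamma=\delta/8$. The smoothness constant is at most $512\varepsilon K^2/D^2\le L$, and the variance is at most $a^2b=\sigma^2$.

Within distance $\delta/4$ of a $k$-blind point $x\in\mathcal W$, the inner products with $u_j$, $j>k$, are at most $3\delta/8$ in absolute value. There, piece $k+1$ of $N_U$ exceeds all later pieces. By convexity, deleting these pieces does not change the minimizer $z$. Hence, the family is a chain on $\mathcal W$, where all queries lie.

At a $(K-1)$-blind point, $M_U\ge-\delta/8-K\delta-\delta/16\ge-D/(2\sqrt K)$. At the point $-D\sum_iu_i/\sqrt K$, we have $M_U\le-D/\sqrt K$. The error of a $(K-1)$-blind point is thus at least $aD/(2\sqrt K)=8\varepsilon$, and Lemma~\ref{lem:reduce} gives \eqref{eq:l3}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}
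\subsection{Upper Bound}
We replace Algorithm~\ref{alg:est} by a universal schedule in the manner of \cite{LSZ93}. In phase $l=0,1,\dots$, every worker runs $2^{l-j}$ jobs with timeout $2^j\chi$, for each $0\le j\le l$. The phase lasts at most $(l+1)2^l\chi$. We return the average from the first phase with at least $1+b$ completions. Since $\rho=0$, it is unbiased and has variance at most $v/b$.

For every $s$, there is an $s'\le s$ with $F_i(s')/s'\ge F_i(s)/(4e_i(s))$. Indeed, take $s'=s$ if $F_i(s)\le1/2$, and take the smallest median of $F_i$ otherwise. In both cases, $e_i(s)\ge s'/2$ and $F_i(s')\ge F_i(s)/2$.

Let $t=2\tau(b)$, and round $s'$ up to the form $2^j\chi$. It follows that a phase with $2^l\chi\ge16t$ has at least
\[
\frac{2^l\chi}8\sum_ir_i(t,b)\ge\frac{2^l\chi(1+b)}{8t}\ge2(1+b)
\]
completions in expectation. By a Chernoff bound, it fails with probability at most $\exp(-2^l\chi/(64t))$. Summing over the phases bounds the expected time by $C\tau(b)\log(2\tau(b)/\chi)$. The claim follows from \eqref{eq:descent} and \eqref{eq:doubling}.

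\subsection{Lower Bound}
Use the chain from the proof of \eqref{eq:l1}, with $b=c\nu$ and $K=\lfloor c\kappa\rfloor$. For large $n$, let $p=(1+b)/(n2^J)$. A worker of \emph{type} $j\in\{1,\dots,J\}$ has $T=2^j$ with probability $p2^j$, and $T=\infty$ otherwise. The family consists of all assignments of types. Every type has $r_i(t,b)\le p$, with equality for $t\ge2^J$. Hence, $\tau(b)=2^J$, and $\tau(\nu)=\Theta(2^J)$ by \eqref{eq:doubling}.

We compare independent uniform types with a reference system of identical workers. In that system, a job that reaches age $2^j$, $1\le j\le J$, completes at that moment with probability $p2^j/J$, and no job completes at any other age. Its distribution satisfies
\[
F(s)=\frac pJ\sum_{j:\,2^j\le s}2^j\Pr[T\ge2^j]\le\frac{2p}J\,e(s).
\]
Its profile at $b$ is therefore at least $J2^{J-1}$, and Lemma~\ref{lem:chain} applies to it with $H=KJ2^J/32$.

In both systems, the durations up to time $H$ can be generated from one binary array per worker. Entry $(j,l)$, for $l\le H/2^j$, says whether the $l$-th job of the worker to reach age $2^j$ completes at that age. Under both laws, this entry has mean $p2^j/J$, and the expected number of ordered pairs of distinct entries equal to one is at most $(pH)^2$.

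Arrays with two or more ones thus have probability at most $(pH)^2$. Since the means agree, the probabilities of the arrays with a single one differ in total by at most $2(pH)^2$. The two laws are hence within total variation distance $C(pH)^2$ for each worker, and within $Cnp^2H^2$ for all workers together. As $np$ and $H$ do not depend on $n$, this is at most $1/8$ for large $n$.

For random types and random $U$, an algorithm therefore outputs a point that is not $(K-1)$-blind by time $H$ with probability at most $5/8$. If its expected time were at most $H/8$, it would output a $(K-1)$-blind point with probability at least $1/4$, and it would not be correct. Since $H/8\ge c\kappa J\tau(\nu)$, the claim follows. \hfill\IEEEQED

\end{document}
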